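# Multicategory Classification by a Series of Binary Classifiers, Optimal Schemes, and Exact Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a class of multicategory rules contains the Bayes rule, and that we can fit every binary class derived from it by merging labels. We ask how close to the Bayes risk one can come with $T$ adaptive rounds of such fits. For every cost matrix, every family of output codes and every $T$, we show that the minimax excess risk is the value of a finite linear program, whose dual solution is an optimal scheme. The lower bound allows arbitrary reweighting, relabeling and decoding, any sample size, and any number of fits subexponential in the capacity of the class. With $k$ classes, equal costs and $m$-class subproblems, the best scheme forfeits in the worst case exactly the fraction $\{(k-m)/(k-1)\}^T$ of the attainable gain over guessing. So no fixed number of rounds is consistent, even for three classes, although one multicategory support vector machine over the same class suffices. For unequal costs we determine exactly when $T$ rounds of binary classifiers reach the Bayes risk.

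Key words: Bayes rule, learning reduction, output code, comparison of experiments, linear programming

## 1 INTRODUCTION

Many classification methods are built for two classes, and a problem with $k$ classes is often handed to them in pieces. The one-versus-rest and pairwise schemes are the familiar examples. Dietterich and Bakiri (1995) and Allwein, Schapire and Singer (2000) place them among general output codes. Lee, Lin and Wahba (2004) argued for treating the classes simultaneously. They observed that one-versus-rest Support Vector Machines (SVMs) lose the Bayes rule wherever no class has probability above 1/2, and they designed a Multicategory SVM (MSVM) that targets it. Rifkin and Klautau (2004) replied that well tuned binary machines do as well in practice. The theoretical objection also concerns only one scheme. Langford and Beygelzimer (2005) and Beygelzimer, Langford and Ravikumar (2009) gave other schemes, with at most $O(\log k)$ rounds, that recover the Bayes rule from optimal binary classifiers.

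These repairs need each binary classifier to approach the Bayes rule of its own subproblem. A subproblem may ask whether class 1 or class 2 is more probable in a region where class 3 is the right answer. Its solution can be arbitrarily complicated even when the $k$-class Bayes rule is simple. This gives up the feature that Lin (2002) identified as the strength of the SVM, that nothing but the Bayes rule has to be modeled. Beygelzimer, Daumé, Langford and Mineiro (2015) raise this concern and ask for a theory of reductions that respect the representation. Daniely, Sabato and Shalev-Shwartz (2012) compare particular schemes over linear classifiers; see also Papageorgiou et al. (2026) on combining simple binary decisions. We know of no earlier result that determines what the best of all schemes can do relative to a given class of rules.

We give such a result. The best excess risk after $T$ rounds is the value of a linear program that depends only on the costs, the codes and $T$. An optimal scheme fits one classifier per code in each round, with weights and a decoder read from fixed tables. For equal costs, a round of binary fits can be guaranteed to remove the fraction $1/(k-1)$ of the remaining excess risk, and no more. In particular, every one-round scheme obtains in the worst case at most $1/(k-1)$ of the attainable gain over guessing. For unequal costs, finitely many rounds suffice exactly when the Bayes partition of the probability simplex can be taken apart by successive straight cuts.

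Several ingredients have precedents. That two-decision problems do not determine the value of an experiment for problems with more decisions belongs to the comparison theory of Blackwell (1953) and Torgersen (1970). Hiding a random target behind layers of hypotheses is a device from lower bounds for parallel boosting (Long and Servedio 2013; Karbasi and Larsen 2024). The explicit scheme of Section 4.1 adapts the expansion move of Boykov, Veksler and Zabih (2001). That repeated corrections found by a base learner can compete with a class is known from work such as Gopalan et al. (2023). Our contribution is the duality theorem and the matching limits that follow from it.

Section 2 defines a series of classifiers. Section 3 states the duality theorem, and Section 4 applies it to equal costs, many classes and unequal costs. Section 5 returns to the SVM, and Section 6 discusses the scope of the results. All proofs are in Appendix A.

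## 2 CLASSIFICATION PROBLEM AND SERIES OF CLASSIFIERS

Let $(X,Y)$ have distribution $P$, with $Y\in\{1,\dots,k\}$. To avoid questions of measurability we take $X\in\mathbb N$. Let $A$ be a finite set of at least two actions, with costs $C(y,a)\in[0,1]$. A rule $\phi$, possibly randomized, has risk $R(\phi)=E\,C(Y,\phi(X))$. In the *standard case*, $A=\{1,\dots,k\}$ and $C(y,a)=I(y\ne a)$.

Let $H$ be a class of rules $h:\mathbb N\to A$, and put $R_H=\inf_{h\in H}R(h)$. We say that $H$ has *capacity* at most $d$, where $d\ge1$, if for every $n$ it has at most $(2n)^d$ restrictions to any $n$ points. A class of Natarajan dimension $d_0\ge1$ has capacity $O(d_0\log|A|)$ (Natarajan 1989). The pair $(H,P)$ is *well specified* if $H$ contains a Bayes rule.

A *code* is a map $\psi$ from $A$ to a set of $m$ symbols, written 0 and 1 when $m=2$. Fix a nonempty family $\Psi$ of codes. The family of all codes with $m$ symbols is $\Psi_m$. The one-versus-rest family $\Psi_{\rm ovr}$ consists of the indicators of single actions.

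A *call* is a code $\psi\in\Psi$ together with a finitely supported probability distribution $\mu$ on pairs $(x,i)$ of a point and a symbol. It describes a weighted training set, on which a classifier $u$ has error ${\rm err}_\mu(u)=\mu\{(x,i):u(x)\ne i\}$. A *$\delta$-learner* for $H$ answers every call with some $u\in\{\psi\circ h:h\in H\}$ such that

$$
{\rm err}_\mu(u)\le\min_{h\in H}{\rm err}_\mu(\psi\circ h)+\delta. \tag{1}
$$

A *$T$-round scheme*, $T\ge1$, receives $n$ independent observations from $P$. In each round it submits a batch of calls and receives the answers as entire functions. At the end it outputs a rule $\hat\phi$. The calls and the output may depend in any way on the sample, on earlier answers and on internal randomness. The scheme may know $d$ and $\delta$, but it has access to $H$ only through the learner.

One-versus-rest, pairwise classification and output codes are one-round schemes, whatever decoder is used. Trees and tournaments use at most as many rounds as they have levels.

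## 3 THE BEST SERIES OF CLASSIFIERS

Consider random variables $Y\in\{1,\dots,k\}$, $G\in A$ and $U=(U_1,\dots,U_T)$, where $U_t=(U_{t\psi})_{\psi\in\Psi}$ has one symbol for each code. Write $U_{<t}=(U_1,\dots,U_{t-1})$. We call their joint law an *imitation* if

$$
(Y,U_{<t},U_{t\psi})\ \overset{d}{=}\ (Y,U_{<t},\psi(G))\qquad\text{for all }t\le T,\ \psi\in\Psi. \tag{2}
$$

Think of $G$ as the value of the target rule at a random point, and of $U_{t\psi}$ as the value of the classifier returned for $\psi$ in round $t$. Condition (2) says that the label and the earlier answers cannot distinguish this classifier from the coded target. The condition is imposed on each code separately, so the answers of one round need not be the codes of a common action.

The *gap* of an imitation is

$$
\min_g E\,C(Y,g(U))-E\,C(Y,G),
$$

where $g$ ranges over all decoders. The imitation is *well specified* if

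$$
E[C(Y,a)-C(Y,G)\mid G,U]\ge0\qquad\text{for all }a\in A. \tag{3}
$$

Let $V_T$ be the largest gap of an imitation, and $V_T^*$ the largest gap of a well specified one. Then $0\le V_T^*\le V_T$. Conditions (2) and (3) amount to linear constraints on the joint probabilities, and the gap is a minimum of finitely many linear functions. Both numbers are therefore values of finite linear programs.

**Theorem 1.** *Fix $C$, $\Psi$ and $T$.*

*(a) There are a constant $c$ and a $T$-round scheme, making one call per code in each round, such that for every $H$ of capacity at most $d$, every $P$ and every $\delta$-learner,*

$$
E R(\hat\phi)-R_H\le V_T+c\left(\delta+\sqrt{d\log(2n)/n}\right).
$$

*The weights given to an observation are a fixed function of its label and of the earlier answers at its covariate. The output is a fixed randomized function of the answers.*

*(b) Let $\delta\in(0,1]$, let $D,Q\ge1$ be integers, and put*

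$$
B=T|\Psi|+1,\qquad d=\log_2B+D\log_2(1+|A|),\qquad \eta=3QB\exp\left(-\frac{D\delta^2}{2T^2}\right). \tag{4}
$$

*For every $n$ and every $T$-round scheme making at most $Q$ calls, there are a class $H$ of capacity at most $d$, a distribution $P$ and a $\delta$-learner with*

$$
E R(\hat\phi)-R_H\ge V_T-\eta .
$$

*The learner exactly minimizes training error plus a penalty with values in $[0,\delta]$.*

*(c) Both statements hold for well specified pairs $(H,P)$, with $V_T^*$ in place of $V_T$.*

For each fixed $\delta>0$, the term $\eta$ tends to zero when $d\to\infty$ and $\log Q=o(d)$. In this range neither more data nor more calls can improve on $V_T$. Some limit on $Q$ is needed, because trying all labelings of a subsample produces an approximate cover of $H$ in one round; compare Hopkins et al. (2022).

Two lemmas are used to evaluate the programs. The first constructs imitations, and the second bounds their gaps.

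**Lemma 1.** *Let $(Y,G)$ be defined on a space with $\sigma$-fields $\mathcal G_0\subset\dots\subset\mathcal G_T$. Suppose that for each $t$ and $\psi$ there is a $\mathcal G_t$-measurable probability vector $\sigma_{t\psi}$ on the symbols such that, for all $i$ and $y$,*

$$
E[\sigma_{t\psi}(i)I(Y=y)\mid\mathcal G_{t-1}]=P(\psi(G)=i,\,Y=y\mid\mathcal G_{t-1}). \tag{5}
$$

*Draw each $U_{t\psi}$ from $\sigma_{t\psi}$ with independent auxiliary randomness. The result is an imitation whose gap is at least the Bayes risk given $\mathcal G_T$ minus $E\,C(Y,G)$. It is well specified if $G$ is a Bayes action given some $\sigma$-field that contains $\mathcal G_T$ and makes $G$ measurable.*

For binary codes it is enough to check (5) for $i=1$, and we then write $\sigma$ for $\sigma_{t\psi}(1)$.

**Lemma 2.** *Let $\Psi\supset\Psi_{\rm ovr}$, and let $r_t$ be the gap of the first $t$ rounds of an imitation. Then*

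$$
r_{t-1}\le(|A|-1)(r_{t-1}-r_t).
$$

*In the standard case, also $r_{t-1}\le(r_{t-1}-r_t)^{1/2}$.*

## 4 MULTICATEGORY PROBLEMS

### 4.1 Standard Case

A three-class example shows the obstruction. Let $J$ be a uniformly chosen class that is ruled out. Given $J$, let $Y$ and $G$ be independent and uniform on the other two classes. Then $G$ is a Bayes action, with risk 1/2. Toss a fair coin. On heads, the three one-versus-rest classifiers report $I(j\ne J)$, $j=1,2,3$. On tails, all three report "rest".

Each report has the same joint law with $Y$ as the correct report $I(G=j)$, so no reweighting of the classes can expose it. Yet on tails the three reports together say nothing about $Y$. The next round faces the same problem on that half of the population.

This construction is extremal for every $k$ and every size of subproblem. Let $R_0=1-1/k$ be the risk of guessing.

**Theorem 2.** *In the standard case let $2\le m<k$, $\Psi=\Psi_m$ and*

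$$
q=\frac{k-m}{k-1}.
$$

*(a) There is a $T$-round scheme, with at most $k(k-1)$ unweighted calls per round, such that for every $H$ of capacity at most $d$, every $P$ and every $\delta$-learner,*

$$
E R(\hat\phi)-R_H\le q^T(R_0-R_H)+\frac{k-1}{m-1}\,\delta+4\sqrt{\frac{kTd\log(2kn)}{n}}.
$$

*(b) With $d$ and $\eta$ as in (4), for every $n$ and every $T$-round scheme making at most $Q$ calls, there are a well specified pair $(H,P)$, with $H$ of capacity at most $d$, and a $\delta$-learner such that*

$$
R_0-R_H=\frac1{k(k-1)},\qquad E R(\hat\phi)-R_H\ge q^T(R_0-R_H)-\eta .
$$

Thus no fixed number of rounds reduces $k$ classes even to $k-1$ classes. With three classes and binary fits, an excess risk of $2^{-T}/6$ remains.

Ignoring the remainder terms, excess risk $\varepsilon$ is reached in $\lceil(k-1)\log(1/\varepsilon)\rceil$ binary rounds, and it requires at least $(k-2)\log\{1/(k^2\varepsilon)\}$. A binary scheme of depth $T$ can guarantee at most the fraction $T/(k-1)$ of the gain $R_0-R_H$. For balanced trees and tournaments this fraction tends to zero as $k$ grows.

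### 4.2 Many Classes

The gain $R_0-R_H$ in Theorem 2(b) is small when $k$ is large. The next result describes the absolute excess risk when there is no bound on $k$.

**Theorem 3.** *In the standard case with $\Psi=\Psi_{\rm ovr}$,*

$$
\frac1{e(T+1)}\le\sup_kV_T^*\le\sup_kV_T\le\frac1{T+3}.
$$

*With $\Psi=\Psi_2$ there is an absolute constant $c>0$ such that*

$$
\frac{c}{T\log(T+1)}\le\sup_kV_T\le\frac1{T+3}.
$$

So about $1/\varepsilon$ one-versus-rest rounds suffice for any number of classes. Access to all $2^k$ binary codes saves at most a logarithmic factor.

### 4.3 Nonstandard Case

Now let the costs be arbitrary and $\Psi=\Psi_2$. For $p$ in the probability simplex write $C(p,a)=\sum_yp_yC(y,a)$. The *cell* $K_a$ is the set of $p$ at which $a$ is a Bayes action. Assume that no two actions have identical costs and that every cell has nonempty interior in the simplex. This holds whenever $A=\{1,\dots,k\}$ and $C(j,j)=0<C(j,\ell)$ for $j\ne\ell$.

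A *piece* is a convex union of cells. A *cut* of a piece is a hyperplane that meets the interior of the piece but misses the interior of each of its cells. Every cut contains a facet of a cell, so there are finitely many. Making all cuts at once divides a piece into closed full-dimensional pieces, its *children*. A piece with no cut is its own only child.

Start from the simplex as generation 0. The *depth* of $C$ is the first generation in which every piece is a single cell. It is infinite if there is no such generation.

**Theorem 4.** *$V_T^*=0$ if and only if $T$ is at least the depth of $C$. If the depth is infinite, there are $c,\rho>0$ such that for all $T$,*

$$
c\rho^T\le V_T^*\le V_T\le\left(1-\frac1{|A|-1}\right)^T .
$$

We give four examples, with costs rescaled to $[0,1]$ where necessary.

1. Ordinal costs $|j-\ell|$ have depth 1, with cuts $p_1+\dots+p_j=1/2$. This agrees with the reduction of Li and Lin (2007).
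2. Equal costs with a reject option of cost $\alpha\in(0,1-1/k)$ have depth 1 if $\alpha\le1/2$. This is the range treated by one-versus-rest hinge losses in Ramaswamy, Tewari and Agarwal (2018). For $\alpha>1/2$ the depth is infinite. Indeed, $p_j=p_\ell$ passes through the reject cell, and $p_j=1-\alpha$ passes through the cell of another class.
3. The cloud classification problem of Lee et al. (2004) charges 1.5 for calling a cloud clear. Its three cells meet at $(1/2,1/4,1/4)$, and each boundary line continues into the third cell. The depth is infinite.
4. Let labels and actions lie in $\{-1,1\}^2$, with cost $-2a_1y_1-a_2(2y_2+a_1y_1)$. The Bayes action is $a_1={\rm sign}(EY_1)$ and $a_2={\rm sign}(2EY_2+|EY_1|)$. The only cut of the simplex is $EY_1=0$, and the depth is 2.

In the distributions constructed for Theorem 4, the conditional probabilities take finitely many values, each interior to a cell. The failure of finite series therefore persists when the Bayes action is unique and wins by a margin independent of $d$, $n$ and $Q$.

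## 5 APPLICATION TO SUPPORT VECTOR MACHINES

In the standard case, let $\mathbf v_j$ be the class code of Lee et al. (2004), with 1 in coordinate $j$ and $-1/(k-1)$ elsewhere. Consider functions $\mathbf f(x)=\sum_hc_h\mathbf v_{h(x)}$, where $(c_h)$ is a finitely supported probability vector on a dictionary $H$. All coordinates of $\mathbf f$ are at least $-1/(k-1)$, so the MSVM loss satisfies

$$
\frac{k-1}{k}\sum_{j\ne y}\left(f_j(x)+\frac1{k-1}\right)_+=\sum_hc_hI(h(x)\ne y). \tag{6}
$$

Minimize the training average of (6) plus a weighted $\ell_1$ penalty $\sum_hc_h\,{\rm pen}(h)$, where ${\rm pen}$ takes finitely many values in $[0,\delta]$. The criterion is linear in $(c_h)$, so we may take a solution supported on one rule. For two classes and the dictionary $\{\psi\circ h\}$, this is a binary hinge-loss machine. It is exactly the learner used in our lower bounds. Its solution takes only the values $\pm1$, so decoding by real-valued outputs gains nothing.

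**Corollary 1.** *Let $k\ge3$, and let $d$ and $\eta$ be as in (4). For every $n$ and every $T$-round scheme with at most $Q$ binary calls, there are a distribution, a dictionary containing its Bayes rule, and a penalty with the following properties. The scheme, run with these binary SVMs, has expected excess risk at least*

$$
\frac1{k(k-1)}\left(\frac{k-2}{k-1}\right)^T-\eta .
$$

*One MSVM with the same dictionary and penalty has expected excess risk at most $\delta+2\sqrt{2d\log(2n)/n}$.*

Here $\delta$ may be taken arbitrarily small, then $D$ large, and then $n$ large.

## 6 CONCLUDING REMARKS

When only the Bayes rule is assumed to be simple, simultaneous classification has an advantage that no fixed number of rounds of smaller problems removes. Theorem 1 measures this advantage for every cost matrix and family of codes. Theorem 2 gives its exact relative size for equal costs, and Theorem 4 identifies the costs for which it vanishes.

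The lower bounds are worst-case statements about schemes that treat the base learner as a black box. The hard classes are constructed for the purpose. We make no claim that a given reproducing kernel Hilbert space is hard, and a procedure that can read the kernel matrix can fit the MSVM itself. The linear program is also large, with size exponential in $T|\Psi|$, although the scheme of Theorem 2(a) runs in polynomial time apart from its calls. The logarithmic gap for general codes in Theorem 3 remains open.

## APPENDIX A: PROOFS

We use two standard facts; see Boucheron, Lugosi and Massart (2013). Write $P_n$ for the sample average and $R_n$ for the empirical risk. If a class of functions with $|f|\le1$ has at most $N$ restrictions to any $n$ points, symmetrization gives

$$
E\sup_f(Pf-P_nf)\le2\sqrt{2\log N/n}. \tag{7}
$$

Second, suppose that a function $F$ of independent variables changes by at most $c_x$ when variable $x$ is changed. McDiarmid's inequality states that $P(|F-EF|\ge s)\le2\exp(-2s^2/\sum_xc_x^2)$.

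**Proof of Theorem 1, upper bounds.** For a randomized decoder $g$, let $C_g(y,u)$ be its mean cost on input $u$ when the label is $y$. The quantity $E[C_g(Y,U)-C(Y,G)]$ is bilinear in $g$ and the imitation, and both range over polytopes. By the minimax theorem, one $g$ makes it at most $V_T$ for all imitations.

Imitations are the probability vectors that satisfy

$$
E\big[I(Y=y,U_{<t}=v)\{I(U_{t\psi}=i)-I(\psi(G)=i)\}\big]=0
$$

for all $t,\psi,y,v,i$. Linear programming duality gives multipliers $w_{t\psi}(y,v,i)$ such that, for every $(y,a,u)$,

$$
C_g(y,u)-C(y,a)\le V_T+\sum_{t,\psi}\big\{w_{t\psi}(y,u_{<t},\psi(a))-w_{t\psi}(y,u_{<t},u_{t\psi})\big\}. \tag{8}
$$

Adding a constant to all multipliers leaves (8) unchanged, so assume $1\le w\le W$.

In round $t$ the scheme makes one call for each $\psi$. Observation $(x_j,y_j)$ contributes weight $w_{t\psi}(y_j,u_{<t}(x_j),i)$ to the pair $(x_j,i)$, and the weights are normalized. Call the answer $u_{t\psi}$. The output is $\hat\phi(x)=g(u(x))$.

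Fix $h\in H$, and average (8) over the sample at $(y_j,h(x_j),u(x_j))$. The unnormalized weights of a call sum to at most $nmW$. By (1), each term in braces therefore has average at most $mW\delta$. Hence

$$
R_n(\hat\phi)\le R_n(h)+V_T+T|\Psi|mW\delta .
$$

The possible tuples $u$ have at most $(2n)^{dT|\Psi|}$ restrictions to $n$ points. Take expectations, apply (7), and take the infimum over $h$. This proves (a).

In the well specified case, repeat the argument with the additional constraints (3). They receive multipliers $\gamma(a,u,a')\ge0$. Then (8) holds with $V_T^*$, and with

$$
\Gamma(y,a,u)=\sum_{a'}\gamma(a,u,a')\{C(y,a')-C(y,a)\}
$$

added to its left side. Let $h\in H$ be a Bayes rule. For every fixed tuple of functions $u$ we have $E\,\Gamma(Y,h(X),u(X))\ge0$. Applying (7) to a constant multiple of $C_g+\Gamma$ gives the upper bound in (c). □

**Proof of Theorem 1, lower bounds.** Fix any imitation. We construct a problem on which the scheme has excess risk at least its gap minus $\eta$.

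*Step 1: the random problem.* Let $(Y_x,G_x,U_x)$, $x\in\mathbb N$, be independent copies of $(Y,G,U)$. Choose $N$ with $(n^2+n)/N\le\eta/3$. Under $P$, let $X$ be uniform on $\{1,\dots,N\}$, and let the label at $x$ have the law of $Y$ given $(G,U)=(G_x,U_x)$.

For each $\psi$ choose a map $s_\psi$ from symbols to actions with $\psi(s_\psi(i))=i$ on the range of $\psi$. By (2), $U_{t\psi}$ lies in this range almost surely. Define $B$ *base rules*:

$$
h_{t\psi}(x)=s_\psi(U_{x,t\psi})\ \text{ of level }t,\qquad h_*(x)=G_x\ \text{ of level }T+1 .
$$

A *description* names a base rule and lists at most $D$ points at which its value is overwritten by specified actions. Let $H$ consist of all rules so described. On any $\ell$ points it has at most $B(1+\ell|A|)^D\le(2\ell)^d$ restrictions. If the imitation is well specified, $h_*$ is a Bayes rule for $P$.

Put $\lambda=\delta/T$, and fix a nonrandom enumeration of the descriptions. On a call $(\psi,\mu)$, the learner returns $\psi\circ h$ for the first description that minimizes

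$$
{\rm err}_\mu(\psi\circ h)+\lambda({\rm level}-1).
$$

This criterion takes finitely many values, so the minimum is attained. The penalty lies in $[0,\delta]$, so (1) holds.

*Step 2: an ideal run.* Let $X_1,\dots,X_n$ be independent and uniform on $\{1,\dots,N\}$, and independent of the preceding variables. In the *ideal run*, the scheme receives the sample $(X_j,Y_{X_j})$, and in round $t$ the learner considers only descriptions of level at most $t$. This sample can be coupled with a true sample from $P$ so that they agree when the $X_j$ are distinct. That event fails with probability at most $n^2/N$.

Let $\mathcal F_t$ be generated by the scheme's randomness, the $X_j$, and all $(Y_x,U_{x,<t})$. The calls in round $t$ of the ideal run are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the vectors $(G_x,U_x)$ remain independent over $x$.

Fix such a call $(\psi,\mu)$. Every base rule $b$ of level above $t$ has a *twin* $b'$ of level $t$, such that $\psi\circ b$ and $\psi\circ b'$ have the same law given $\mathcal F_t$. For $b=h_*$ take $b'=h_{t\psi}$. For $b=h_{t'\chi}$ take $b'=h_{t\chi}$. Indeed, by (2), both $U_{t'\chi}$ and $U_{t\chi}$ have the conditional law of $\chi(G)$ given $(Y,U_{<t})$.

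*Step 3: the two runs agree.* Let $e(b)$ be the least value of ${\rm err}_\mu(\psi\circ h)$ over descriptions with base rule $b$. Let $\mu_x$ be the total weight at $x$, and put

$$
z_x=\max_{i\in\psi(A)}\mu(x,i)-\mu(x,\psi(b(x)))\in[0,\mu_x].
$$

Up to a constant depending only on the call, $e(b)$ is the sum of the $z_x$ after the $D$ largest are removed.

As a function of one $z_x$, this sum is a constant plus $\min(z_x,z')$, where $z'$ is the $D$th largest of the other terms. Since the terms sum to at most 1, we have $z'\le1/D$. Changing $z_x$ therefore changes $e(b)$ by at most $c_x=\min(\mu_x,1/D)$, and $\sum_xc_x^2\le1/D$. By McDiarmid's inequality,

$$
P\big(|e(b)-E[e(b)\mid\mathcal F_t]|\ge\lambda/2\ \big|\ \mathcal F_t\big)\le2e^{-D\lambda^2/2}.
$$

Number the calls in order. The event that a given call occurs in round $t$ belongs to $\mathcal F_t$. A union bound over $Q$ calls and $B$ base rules shows that all these deviations are below $\lambda/2$, except with probability at most $2\eta/3$.

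Twins have equal conditional means, so then $e(b')<e(b)+\lambda$. The penalty of $b$ exceeds that of $b'$ by at least $\lambda$. Hence no description of level above $t$ is a minimizer in round $t$. By induction on the rounds, the real and ideal runs agree, except with probability at most $2\eta/3+n^2/N$.

*Step 4: risk of the ideal run.* The ideal output depends only on the scheme's randomness, the sample and $(U_x)_{x\in\mathbb N}$. Given these, the label at a point $x$ outside the sample has the law of $Y$ given $U=U_x$. Averaged over the construction, the ideal risk is thus at least $\min_gE\,C(Y,g(U))-n/N$. Also $E R(h_*)=E\,C(Y,G)$.

Risks lie in $[0,1]$. For the real run it follows that $E[R(\hat\phi)-R(h_*)]$ is at least the gap minus $\eta$. Some realization of $(G_x,U_x)_{x\in\mathbb N}$ attains this bound, and $R_H\le R(h_*)$. Choosing an optimal imitation proves (b), and choosing an optimal well specified one completes (c). □

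**Proof of Lemma 1.** The vector $U_{<t}$ is a function of $\mathcal G_{t-1}$-measurable variables and independent auxiliary randomness. Multiplying (5) by $P(U_{<t}=v\mid\mathcal G_{t-1})$ and taking expectations gives (2). A decoder of $U$ is a randomized $\mathcal G_T$-measurable decision, which gives the bound on the gap. Finally, adjoining the auxiliary randomness to the $\sigma$-field in the last assertion does not change the conditional law of $Y$. So (3) follows by the tower property. □

**Proof of Lemma 2.** Let $g$ be a Bayes action given $U_{<t}$, and let $U_{ta}$ be the answer for the indicator of $a$. Put

$$
\Delta_a=E[C(Y,g)-C(Y,a)\mid U_1,\dots,U_t],\qquad \Delta=\max_a\Delta_a .
$$

Then $\Delta_g=0$, $\Delta\ge0$ and $E\Delta=r_{t-1}-r_t$. By (2),

$$
r_{t-1}=\sum_aE[\{C(Y,g)-C(Y,a)\}I(G=a)]=E\sum_aU_{ta}\Delta_a\le(|A|-1)E\Delta .
$$

Let $S=\sum_aU_{ta}$, so that $ES=1$ by (2). In the standard case, $\Delta_a$ is at most the conditional probability of class $a$. Thus $\sum_aU_{ta}\Delta_a\le\min(S\Delta,1)\le\sqrt{S\Delta}$. The Cauchy–Schwarz inequality finishes the proof. □

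**Proof of Theorem 2.** (a) Let $\phi_0$ predict the most frequent class in the sample, so that $R_n(\phi_0)\le R_0$. In round $t$, treat each region $\{\phi_{t-1}=j\}$ separately.

Arrange the other $k-1$ classes in a circle, and let $S$ range over its $k-1$ arcs of $m-1$ consecutive classes. Let $\psi_S$ fix the classes in $S$ and send all others to $j$. This is a code with the $m$ symbols $S\cup\{j\}$. Call the learner on the observations in the region whose labels lie in $S\cup\{j\}$. If there are none, use the constant answer $j$. On this region, let $\phi_t$ be the answer with the fewest errors among all observations in the region.

Fix $h\in H$. The omitted observations are misclassified both by the answer for $S$ and by $\psi_S\circ h$. By (1), if the region holds $n_j$ observations, that answer makes at most $\delta n_j$ more errors there than $\psi_S\circ h$.

Each class other than $j$ belongs to the fraction $1-q$ of the arcs. Averaged over $S$, the loss of $\psi_S\circ h$ at an observation is therefore $1-q$ times that of $h$ plus $q$ times that of the constant $j$. Summing over the regions gives

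$$
R_n(\phi_t)\le qR_n(\phi_{t-1})+(1-q)R_n(h)+\delta .
$$

Hence $R_n(\phi_T)\le q^TR_0+(1-q^T)R_n(h)+\delta/(1-q)$. The possible outputs have at most $k\{k(2n)^d\}^{kT}\le(2kn)^{2dkT}$ restrictions to $n$ points. Now apply (7) and take the infimum over $h$.

(b) Let $J$ be uniform on the classes. Given $J$, let $Y$ and $G$ be independent and uniform on the other $k-1$ classes. Then $G$ is a Bayes action given $(J,G)$, and it is correct with conditional probability $1/(k-1)$.

Fix a code $\psi$. Let $n_i=|\psi^{-1}(i)|$, and let $m'\le m$ be the number of nonzero $n_i$. Then $\nu(i)=(n_i-1)_+/(k-m')$ is a probability vector, and

$$
P(\psi(G)=i\mid J)=\frac{n_i-I(\psi(J)=i)}{k-1}\ge\frac{(n_i-1)_+}{k-1}\ge q\,\nu(i).
$$

So there is a probability vector $\kappa_J$ with

$$
P(\psi(G)=i\mid J,Y)=q\,\nu(i)+(1-q)\kappa_J(i). \tag{9}
$$

Let $\tau\ge1$ be an independent integer with $P(\tau>t)=q^t$. Let $\mathcal G_t$ record $\min(\tau,t+1)$, and also $(J,G)$ if $\tau\le t$. Take $\sigma_{t\psi}$ to be the point mass at $\psi(G)$ if $\tau<t$, to be $\kappa_J$ if $\tau=t$, and to be $\nu$ if $\tau>t$. Condition (5) is immediate on $\{\tau<t\}$, and it follows from (9) on $\{\tau\ge t\}$.

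Given $\mathcal G_T$, the best probability of a correct prediction is $1/k$ on $\{\tau>T\}$ and $1/(k-1)$ otherwise. Lemma 1 yields a well specified imitation with gap at least $q^T/\{k(k-1)\}$. Use it in the lower bound proof of Theorem 1. Since $P(Y=G\mid G,U)=1/(k-1)$, every realization has $R_H=1-1/(k-1)$. □

**Proof of Theorem 3.** *Upper bounds.* The $r_t$ are nonincreasing, so we may assume that they are all positive. Lemma 2 gives $r_t\le r_{t-1}(1-r_{t-1})$. Thus $r_1\le1/4$ and $1/r_t\ge1/r_{t-1}+1$, so $r_T\le1/(T+3)$.

*One-versus-rest codes.* Let $S$ be a uniformly chosen set of $L=T+1$ classes. Given $S$, let $Y$ and $G$ be independent and uniform on $S$. Take an independent $\tau$ with $P(\tau>t)=(1-1/L)^t$. Let $\mathcal G_t$ record $\min(\tau,t+1)$, and also $(S,G)$ if $\tau\le t$.

For the indicator of class $j$, let $\sigma$ be $I(G=j)$, $I(j\in S)$ or 0 according as $\tau<t$, $\tau=t$ or $\tau>t$. Since $P(G=j\mid S,Y)=I(j\in S)/L$, condition (5) holds. Lemma 1 gives

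$$
V_T^*\ge(1-1/L)^T(1/L-1/k).
$$

Let $k\to\infty$ and use $(1-1/L)^{L-1}\ge1/e$.

*All binary codes.* By the Berry–Esseen theorem there is an integer $b\ge4$ with the following property: a binomial variable with variance at least $b/4$ exceeds its mean by 24 or more with probability at least 1/3. Let $s\ge3$ be the least integer with $2^s\ge12Ts$, and put $M=4b2^s$. Then $M=O(T\log(T+1))$.

A *batch* is a list of independent uniform classes that all carry the same weight. Its type is chosen as follows.

- For $i=1,\dots,s$, with probability $2^{-i-1}$ it is *light*, with $b2^i$ entries of weight $1/M$.
- With probability $2^{2-s}$ it is *heavy*, with $2^s$ entries of weight $4/M$.
- Otherwise it is empty.

Every batch has total weight at most 1/4. A round is *active* if the total weight drawn before it is below 1/4. Each active round $t\le T$ draws one independent batch. Let $G$ be an independent uniform class. Write $\mathbf e_c$ for the point mass at $c$ and $\bar{\mathbf e}$ for the uniform vector. Draw $Y$ from the probability vector

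$$
p=\bar{\mathbf e}+\sum_{\text{entries }c}{\rm weight}(c)\,(\mathbf e_c-\bar{\mathbf e})+\frac2M(\mathbf e_G-\bar{\mathbf e}).
$$

Let $\mathcal G_t$ record the batches up to round $t$, and also $G$ if round $t$ is inactive.

In an inactive round, take $\sigma=\psi(G)$. Consider an active round and the code $I(\cdot\in S)$. Constant codes are trivial and complements use $1-\sigma$, so assume $0<\alpha=|S|/k\le1/2$. Let $\mathbf z$ be the uniform vector on $S$ minus the uniform vector on its complement, and let $p'=E[p\mid\mathcal G_{t-1}]$.

Suppose that the new batch has $L$ entries of weight $\omega/M$, of which $N$ lie in $S$. Put $\xi=\omega(N-\alpha L)$, which has mean zero. If $\sigma$ depends only on $N$ and the type of the batch, then

$$
E[\sigma p\mid\mathcal G_{t-1}]=(E\sigma)p'+\frac{E\sigma\xi}{M}\mathbf z,\qquad
E[I(G\in S)p\mid\mathcal G_{t-1}]=\alpha p'+\frac{2\alpha(1-\alpha)}{M}\mathbf z .
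$$

So (5) holds if $E\sigma=\alpha$ and $E\sigma\xi=2\alpha(1-\alpha)$. By mixing with the constant $\alpha$, it is enough to find $\sigma\in[0,1]$ with $E\sigma=\alpha$ and $E\sigma\xi\ge2\alpha$.

Suppose that $\xi\ge a>0$ on an event $F$ of positive probability, determined by $N$ and the type. Put

$$
\sigma=\alpha+\min\{1/2,\ \alpha/P(F)\}\,\{I_F-P(F)\}.
$$

Then $\sigma\in[0,1]$, $E\sigma=\alpha$ and $E\sigma\xi\ge a\min\{P(F)/2,\alpha\}$. There are two cases.

- If $2^{-i-1}<\alpha\le2^{-i}$ for some $i\le s$, let $F$ be the event that the batch is light, has $b2^i$ entries, and $\xi\ge24$. The variance of $N$ for this type is at least $b/4$, so $P(F)\ge\alpha/6$. Take $a=24$.
- If $\alpha\le2^{-s-1}$, let $F$ be the event that the batch is heavy and $N\ge1$. Here $\alpha L\le1/2$, so $\xi\ge2$ on $F$ and $P(F)\ge2^{2-s}\alpha L/2=2\alpha$. Take $a=2$.

In both cases $E\sigma\xi\ge2\alpha$, so Lemma 1 applies.

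It remains to bound the gap. The expected light weight in a round is at most $s2^{-s}/8$. The probability that a heavy batch occurs or that the light weight reaches 1/4 is thus at most $T2^{-s}(4+s/2)\le1/6$. As $k\to\infty$, the entries and $G$ are all distinct with probability tending to one. When they are distinct, the largest class probability given $\mathcal G_T$ is at most $4/M+1/k$. Outside the exceptional event it is at most $1/M+1/k$. Its expectation is therefore at most $3/(2M)+o(1)$. Since $P(Y=G)\ge2/M$, the gap is at least $1/(2M)-o(1)$. □

**Proof of Theorem 4.** The upper bound on $V_T$ follows from Lemma 2 and $r_0\le1$. Below, every hyperplane in the simplex is written as $\{w\cdot p=0\}$. We use the fact that a linear function of one sign on a convex set vanishes on the whole set if it vanishes at a relative interior point.

*Sufficiency.* Take a well specified imitation, and let $p$ be the law of $Y$ given $(G,U)$. Then $p\in K_G$. We show by induction that $U_1,\dots,U_t$ determine a piece of generation $t$ that contains $p$ almost surely. This is clear for $t=0$.

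Condition on a value of $U_{<t}$. Let $K$ be its piece and $\{w\cdot p=0\}$ a cut of $K$. We first check that every nonempty set $K_a\cap K$ lies in a single cell of $K$. Choose a relative interior point of this set, and a cell $K_b\subset K$ that contains the point. The function $C(\cdot,b)-C(\cdot,a)$ is nonnegative on $K_a\cap K$ and vanishes at the point. It therefore vanishes throughout, so $K_a\cap K\subset K_b$.

It follows that $w\cdot p$ has one weak sign on each $K_a\cap K$. Hence some binary code satisfies $\psi(G)\,w\cdot p=(w\cdot p)_+$. By (2), conditionally on the given value of $U_{<t}$,

$$
E[U_{t\psi}\,w\cdot p]=E[U_{t\psi}w_Y]=E[\psi(G)w_Y]=E(w\cdot p)_+ .
$$

So $w\cdot p\ge0$ almost surely when $U_{t\psi}=1$, and $w\cdot p\le0$ when $U_{t\psi}=0$.

Applying this to all cuts, $U_t$ confines $p$ to a set $F$ formed by intersecting $K$ with one closed side of each cut. Choose a relative interior point of $F$ and a child $K'$ of $K$ that contains it. If a cut misses the point, then $F$ and $K'$ lie on the same side of it. If a cut contains the point, it contains $F$. Hence $F\subset K'$, which completes the induction.

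When $T$ is at least the depth, the last piece is a cell. Its action is a Bayes action for $p$, so the gap is zero.

*Necessity.* Let $p$ be uniform on the simplex, let $Y$ have law $p$, and let $G$ be the almost surely unique Bayes action. Let $K^t$ be the piece of generation $t$ that contains $p$. For a piece $K$ and a binary code $\psi$, put

$$
Z=\{E[f(p)p\mid p\in K]:0\le f\le1\}\subset\mathbb R^k,\qquad z=E[\psi(G)p\mid p\in K].
$$

The set $Z$ is convex and contains $z$. There are two cases.

(i) Suppose that $z$ is not interior to $Z$. A supporting hyperplane gives $w\ne0$ with $w\cdot z=E[(w\cdot p)_+\mid p\in K]$. Then $\psi(G)=I(w\cdot p>0)$ almost surely on $K$. Since $\psi(G)$ is constant on the interior of each cell, either it is constant on $K$ or $\{w\cdot p=0\}$ is a cut of $K$. In both events, $\psi(G)$ is determined by the child of $K$ that contains $p$.

(ii) Suppose that $z$ is interior to $Z$. For all small $\rho>0$ there is then an $f$ with values in $[0,1]$ and $(1-\rho)E[f(p)p\mid p\in K]=z$.

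There are finitely many pairs $(K,\psi)$, so one $\rho\in(0,1)$ serves for all instances of (ii). Take an independent $\tau$ with $P(\tau>t)=\rho^t$. Let $\mathcal G_t$ record $K^t$ and $\min(\tau,t+1)$, and also $p$ if $\tau\le t$.

On $\{\tau<t\}$, take $\sigma=\psi(G)$. On $\{\tau\ge t,\ K^{t-1}=K\}$, take $\sigma=\psi(G)$ in case (i) and $\sigma=I(\tau=t)f(p)$ in case (ii). These choices are $\mathcal G_t$-measurable up to null sets and satisfy (5).

Lemma 1 gives $V_T^*\ge\rho^T\gamma_T$, where $\gamma_T$ is the Bayes risk given $K^T$ minus the Bayes risk given $p$. If some piece of generation $T$ contains two cells, no action is optimal almost everywhere on it, so $\gamma_T>0$. If the depth is infinite, the finitely many pieces eventually stop changing, and $\inf_T\gamma_T>0$.

Finally, $E[p\mid G,U]$ is an average of interior points of $K_G$, so it is interior to $K_G$. This justifies the remark at the end of Section 4.3. □

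**Proof of Corollary 1.** Use the problem of Theorem 2(b) with $m=2$. Index the dictionary by descriptions, with penalty $\lambda({\rm level}-1)$. By (6) for two classes, each answer of the learner is an exact solution of the binary SVM. This gives the first bound. By (6) for $k$ classes, the MSVM returns a rule of $H$ whose training error is within $\delta$ of the minimum. The second bound follows from (7). □
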